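# When Does Agreement Beat Optimally Tuned Early Fusion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative learning fits one predictor per data view and penalizes their disagreement. Ding, Li, Narasimhan and Tibshirani proved that, with one feature in each of two views, an infinitesimal agreement penalty lowers the prediction error of least squares. We compare the method with a stronger baseline, early fusion whose regularization is tuned by an oracle, and we let the number of features be proportional to the sample size. For ridge regression in two families of latent factor models, with any number of views, agreement gives a non-vanishing reduction in error exactly when an explicit index does not vanish. For the lasso, there are factor models in which cooperative learning captures 99% of the predictable variance, while early fusion, averaged late fusion and all agreement weights between them capture at most 1%, however they are tuned. Both results use a finite-sample formula for the prediction error that holds for general covariance matrices.

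## 1 Introduction

Biomedical studies often record several kinds of measurements, or "views", on the same patients. Cooperative learning (Ding et al., 2022) combines the views by adding to the squared error a penalty, with weight $\rho$, on the disagreement between their predictions. The value $\rho=0$ gives early fusion, which concatenates the views. The value $\rho=1$ gives late fusion, which averages separate fits.

Consider an analyst with a few hundred patients and a thousand features in each of two assays, who has already tuned a ridge regression or a lasso on the concatenated data. Can the agreement penalty add anything? Which properties of the data decide this? Is there a reason to take $\rho>1$?

The theory of Ding et al. treats two scalar views driven by one latent factor, with no other penalty. It shows that the derivative of the mean squared error (MSE) at $\rho=0$, divided by the MSE, is
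$$-\frac4n\,\frac{1+r^2}{1-r^2}+\mathcal O_p(n^{-3/2}),$$
where $r$ is the correlation between the views. This effect vanishes as $n$ grows. It is also present when $r=0$, so it does not separate agreement from ordinary shrinkage.

In this paper we prove gains that persist as $n\to\infty$, that hold with more features than samples, and that retuning the baseline cannot reproduce. The main results are Proposition 3, for ridge regression, and Proposition 4, for the lasso.

Section 2 states the results and relates them to earlier work. Section 3 discusses their scope, and the Appendix contains the proofs.

## 2 Cooperative learning with many features

### 2.1 Setting

We observe $n$ independent copies of a centered Gaussian pair $(x,y)$, where $x=(x_1,\dots,x_M)\in\mathbb R^p$ consists of $M\ge2$ views and has covariance $\Sigma$. Write $y=x^\top\theta^\star+\varepsilon^\star$, with $\varepsilon^\star\sim\mathcal N(0,\sigma^2)$ independent of $x$. The data matrix is $X=[X_1,\dots,X_M]$. The cooperative estimator $\hat\theta$ minimizes
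$$J(\theta)=\frac1{2n}\|\boldsymbol y-X\theta\|^2+\frac{\rho}{2n}\sum_{m<m'}\|X_m\theta_m-X_{m'}\theta_{m'}\|^2+P(\theta).\tag{1}$$

Put $\|v\|_B^2=v^\top Bv$. Norms without a subscript are Euclidean or Frobenius. The error on a new observation is
$$\operatorname{MSE}(\theta)=\sigma^2+\mathcal E(\theta),\qquad \mathcal E(\theta)=\|\theta-\theta^\star\|_\Sigma^2 .$$
The population disagreement $\sum_{m<m'}\mathrm E(x_m^\top\theta_m-x_{m'}^\top\theta_{m'})^2$ equals $\|\theta\|_L^2$, where
$$L=M\operatorname{blockdiag}(\Sigma_{11},\dots,\Sigma_{MM})-\Sigma\succeq0 .$$

We assume throughout that
$$p/n,\ \ \sigma,\ \ \|\theta^\star\|\ \text{ and the eigenvalues of }\Sigma\text{ lie in }[1/C_0,C_0].\tag{2}$$
Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on $C_0$ and $M$. The views are *exchangeable* if they have a common dimension $q$ and permuting them preserves the law of $(x,y)$.

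**Remark A.** Let $P=0$ and $n\ge p$, and let $\hat\Sigma,\hat L$ be the sample versions of $\Sigma,L$. Given $X$, the estimator has squared bias $O(\rho^2)$ and covariance $\frac{\sigma^2}{n}(\hat\Sigma+\rho\hat L)^{-1}\hat\Sigma(\hat\Sigma+\rho\hat L)^{-1}$. So for any $M$ and $\Sigma$, almost surely,
$$\frac{d}{d\rho}\mathrm E[\operatorname{MSE}(\hat\theta)\mid X]\Big|_{\rho=0}=-\frac{2\sigma^2}{n}\operatorname{tr}(\Sigma\hat\Sigma^{-1}\hat L\hat\Sigma^{-1})<0 .$$
For $p=2$ this gives the formula in the Introduction. The sign would be the same with any nonzero positive semidefinite matrix in place of $\hat L$, as in Hoerl and Kennard (1970) and Theobald (1974). This is why we use a tuned baseline.

### 2.2 Prediction error for general views and penalties

Let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$, and put
$$e=\mathbf 1/\sqrt M,\qquad \Pi=ee^\top,\qquad \nu_m=e+\sqrt{\rho M}(I-\Pi)e_m .$$
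Let $\theta_{[m]}$ be $\theta$ with every block except the $m$th set to zero. Define the $(p+1)\times M$ matrix
$$\Theta(\theta)=\sum_m\binom{\Sigma^{1/2}\theta_{[m]}}{0}\nu_m^\top-\binom{\Sigma^{1/2}\theta^\star}{\sigma}e^\top .$$
Then $\|\Theta(\theta)e\|^2=\operatorname{MSE}(\theta)$ and $\|\Theta(\theta)(I-\Pi)\|^2=\rho\|\theta\|_L^2$. For matrices of this shape write $\langle Y,Y'\rangle_T=\operatorname{tr}(YTY'^\top)$, with norm $\|Y\|_T$.

Given $M\times M$ matrices $T\succ0$ and $Q\succeq0$, let $\Xi$ have $p+1$ independent rows with law $\mathcal N(0,Q/n)$. Set
$$\bar\theta(\Xi)=\operatorname*{argmin}_\theta\Big\{\tfrac12\|\Theta(\theta)-\Xi\|_T^2+P(\theta)\Big\},\qquad\eta(\Xi)=\Theta(\bar\theta(\Xi)),$$
and consider the equations
$$\mathrm E[\eta^\top\eta]=Q,\qquad \mathrm E[\Xi^\top\eta]=Q(I-T).\tag{3}$$

**Proposition 1.** *Let $0\le\rho\le C_0$, and assume one of the following.*

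1. *$P$ is finite, $P\ge P(0)=0$, and $P(\theta)-\|\theta\|^2/(2C_0)$ is convex.*
2. *$P(\theta)=\lambda\|\theta\|_1/\sqrt n$, with $\lambda,\rho\in[1/C_0,C_0]$.*

*Then (3) has a solution with $cI\preceq T\preceq I$ and $\operatorname{tr}Q\le C$. For any solution with $C_1^{-1}I\preceq T\preceq I$ and $\operatorname{tr}Q\le C_1$, with probability at least $1-Ce^{-cn^{1/10}}$ every minimizer of (1) satisfies*
$$|\operatorname{MSE}(\hat\theta)-e^\top Qe|\le Cn^{-1/5}.$$
*In this second statement the constants also depend on $C_1$.*

Suppose the views are exchangeable and $P$ is invariant under permuting them. Then it suffices to solve for four scalars: $t,s\in(0,1]$, the error $R=e^\top Qe$, and the disagreement $\Delta$. Let
$$\bar\theta(w)=\operatorname*{argmin}_\theta\Big\{\tfrac t2\|\theta-\theta^\star\|_\Sigma^2+\tfrac{\rho s}2\|\theta\|_L^2-w^\top\theta+P(\theta)\Big\},\qquad w\sim\mathcal N\Big(0,\ \frac{t^2R}{n}\Sigma+\frac{\rho^2s^2\Delta}{(M-1)n}L\Big),$$
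and $\bar D=\mathrm E[\partial\bar\theta/\partial w]$. The equations are
$$R=\sigma^2+\mathrm E\|\bar\theta-\theta^\star\|_\Sigma^2,\quad\Delta=\mathrm E\|\bar\theta\|_L^2,\quad t=1-\frac{t\operatorname{tr}(\Sigma\bar D)}n,\quad s=1-\frac{\rho s\operatorname{tr}(L\bar D)}{(M-1)n}.\tag{4}$$

### 2.3 Cooperative ridge regression

In Sections 2.3 and 2.4 the views are exchangeable, $|p/n-1|\ge1/C_0$, and $P(\theta)=\lambda\|\theta\|^2/2$. Write $\operatorname{MSE}(\rho,\lambda)$ for the error of $\hat\theta$. The baseline is
$$\operatorname{MSE}_{\rm early}=\inf_{\lambda>0}\operatorname{MSE}(0,\lambda),$$
so its tuning may use both the training sample and the true distribution.

For $\mu>0$ define
$$V_\mu=(\Sigma+\mu I)^{-1},\qquad d_i(\mu)=\frac1n\operatorname{tr}[(\Sigma V_\mu)^i],\qquad R_0(\mu)=\frac{\sigma^2+\mu^2\|V_\mu\theta^\star\|_\Sigma^2}{1-d_2(\mu)} .$$
Let $\mu^\star$ minimize $R_0$ subject to $d_1\le1$, and put $R^\star=R_0(\mu^\star)$. With everything evaluated at $\mu=\mu^\star$, set
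$$G=\mu V_\mu\Sigma\theta^\star\theta^{\star\top}\Sigma V_\mu^2-\frac{R^\star}n\Sigma^2V_\mu^3,\qquad\beta=\frac{\operatorname{tr}(L\Sigma V_\mu^2)}{\operatorname{tr}(\Sigma V_\mu^2)},\qquad\mathcal D=\frac{2\operatorname{tr}[(L-\beta I)G]}{1-d_2}.$$

**Proposition 2.** *We have $c\le\mu^\star\le C$ and $\operatorname{MSE}_{\rm early}=R^\star+o_p(1)$. For any sequence $\alpha\in(0,c]$ bounded away from zero, there are deterministic $\lambda>0$ and $\rho>0$, with $\rho=(1-d_1(\mu^\star))\alpha+O(\alpha^2)$, such that*
$$\operatorname{MSE}(\rho,\lambda)-\operatorname{MSE}_{\rm early}=\mathcal D\alpha+O(\alpha^2)+o_p(1).$$

Thus $\mathcal D$ is the counterpart of the derivative of Ding et al. once ridge shrinkage has been fully used. It is zero when $L$ is a multiple of the identity.

### 2.4 Analysis under latent factor models

Let
$$x_m=Au+\varepsilon_m\quad(m=1,\dots,M),\qquad y=\gamma^\top u+\varepsilon_y,$$
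with independent $u\sim\mathcal N(0,I_k)$, $\varepsilon_m\sim\mathcal N(0,\Psi)$ and $\varepsilon_y\sim\mathcal N(0,\sigma_y^2)$. We consider two families, each with an index $\kappa$.

* **Model I (any number of factors, white noise).** Here $\Psi=I$, while $k$, $A$ and $\gamma$ are arbitrary subject to (2). The index $\kappa=\operatorname{tr}(A^\top A)/n$ is the shared variance per sample.
* **Model II (one factor, general noise).** Here $k=1$ and $\Psi$ is arbitrary. The loading vector $A=a$ has the same squared projection on each vector of an orthonormal eigenbasis of $\Psi$. The index $\kappa=q^{-1}\sum_j(\psi_j-\bar\psi)^2$ is the variance of the eigenvalues of $\Psi$.

Rotating the features within a view does not change the MSE. So Model I also covers view-specific loadings $A_m$ with a common $A_m^\top A_m$.

**Proposition 3.** *In either model the following hold.*

*(a) If $\liminf\kappa>0$, there are deterministic $\rho,\lambda>0$ such that, with probability tending to one,*
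$$\operatorname{MSE}(\rho,\lambda)\le\operatorname{MSE}_{\rm early}-c\kappa^2 .$$

*(b) If $\kappa\to0$, then $\operatorname{MSE}(\rho,\lambda)\ge\operatorname{MSE}_{\rm early}-o_p(1)$ for all fixed $\rho,\lambda>0$.*

*In Model I, moreover,*
$$\frac{\mathcal D}{R^\star}\le-\frac{2M(M-1)\,\kappa}{(1-d_2(\mu^\star))(1+\mu^\star)^3},\tag{5}$$
*with equality if $d_1(\mu^\star)<1$, and in particular if $p<n$.*

In these models agreement helps when the shared variance is proportional to $n$, or when the noise within a view is not white. Unlike the ratio in the Introduction, the right side of (5) is of constant order, and it vanishes for independent views.

**Remark B.** The sign of $\mathcal D$ depends on the balance of the loadings. Take two views, $p<n$ and unit white noise. Let each of $k$ factors load on its own feature in each view, half of them with loadings $(a_1,a_2)$ and half with $(a_2,a_1)$, and let $y$ load equally on all factors. Section A.3 shows that
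$$\mathcal D<0\quad\Longleftrightarrow\quad\Big(\frac{a_1^2-a_2^2}{a_1^2+a_2^2}\Big)^2<\frac kp .$$

### 2.5 The cooperative lasso

Take two views with $q=\lfloor\phi n\rfloor$ features each, all of unit variance, and choose units so that $\sigma=1$. The pairs $(x_{1j},x_{2j})$ are independent over $j$. For $j\le k=\lfloor\kappa n\rfloor$ the pair has correlation $r$, and both of its coefficients in $\theta^\star$ equal $b/\sqrt n$. The other pairs are uncorrelated and have zero coefficients. We fix $\phi,\kappa,b,r$ with
$$1\le b\le\kappa^{-1/2},\qquad 0<1-r\le\sqrt\kappa/b,\tag{6}$$
and let $n\to\infty$.

This is the factor design in the simulations of Ding et al., with equal loadings and standardized features. The response has loadings $\gamma_j=(1+r)b/\sqrt{rn}$ and noise variance $1-kb^2(1-r^2)/(rn)$, which is positive for small $\kappa$. The predictable variance is $\mathcal E(0)=2(1+r)b^2k/n$.

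**Proposition 4.** *For every $\phi>0$ there are $\lambda,c,C>0$, depending only on $\phi$, with the following property. If $\tau\in(0,1)$, $0<\kappa\le\kappa_0(\phi,\tau)$ and (6) holds, then with probability tending to one:*

*(a) The cooperative lasso with $\rho=\kappa^{-1/2}$ and $P=\lambda\|\theta\|_1/\sqrt n$ satisfies $\mathcal E(\hat\theta)\le C\kappa$.*

*(b) Simultaneously for all $\rho\in[0,1]$ and all elastic net penalties*
$$P(\theta)=\sum_{m=1}^2\Big(\frac{\lambda_{1m}}{\sqrt n}\|\theta_m\|_1+\frac{\lambda_{2m}}2\|\theta_m\|^2\Big),\qquad\lambda_{1m},\lambda_{2m}\ge0,$$
*every minimizer of (1) satisfies*
$$\mathcal E(\hat\theta)\ge\min\big\{(1-\tau)\mathcal E(0),\ c\tau^2\kappa\log(1/\kappa)\big\}.$$

For $b=\kappa^{-1/2}$ the signal-to-noise ratio is about 4, and agreement lowers the excess error by a factor of order $\log(1/\kappa)$ or more. For $\tau=0.01$, $b$ a large constant and $\kappa$ small, the cooperative lasso has $\mathcal E\le0.01\,\mathcal E(0)$, while every estimator in (b) has $\mathcal E\ge0.99\,\mathcal E(0)$. Both conclusions hold at every ratio $p/n$.

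Ding et al. observed in simulations that weights above one can help. Proposition 4 shows that they can be necessary.

### 2.6 Relation to existing results

The closest extension of the theory of Ding et al. is the analysis of *mutual learning* by Liang, Qu and Shahbaba (2025). It allows several features and factors, but has no additional regularizer and assumes that each learner has at most $n$ features. Nandy et al. (2026) analyze a different fusion method in the proportional regime, and note that cooperative learning comes without a characterization of its prediction error. Work on *semi-supervised multiview learning* (Rosenberg and Bartlett, 2007; Kakade and Foster, 2007) gives upper bounds that use unlabeled data. We know of no earlier proof that cooperative learning beats optimally tuned early fusion.

The function $R_0$ is the known risk of *ridge regression* (Hastie et al., 2022). Wu and Xu (2020) study deterministic weighted ridge penalties. The matrix $\hat L$ differs from these in being built from the training sample.

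*Fixed-point equations* of the form (3) are not new. They go back to Bayati and Montanari (2012), and to Celentano, Montanari and Wei (2023) for correlated designs. Matrix-valued versions appear in Loureiro et al. (2021), in Asgari, Montanari and Saeed (2025), and in the recent matrix convex Gaussian min-max theorem (arXiv:2612.44434).

We prove Proposition 1 directly because we need finite-sample uniformity, possibly singular $Q$, and the lasso with $p>n$. The proof is a form of *approximate message passing* started at its fixed point, as in Donoho and Montanari (2016). It uses the conditioning idea of Bolthausen (2014) through a coupling; see also Reeves (2025). The last step for the lasso follows Bayati and Montanari (2012). The proof of Proposition 4(b) adapts the *noise barrier* idea of Bellec (2018).

## 3 Discussion

The agreement penalty can reduce prediction error by an amount that tuning ridge or lasso early fusion cannot recover. Proposition 3(b) and Remark B show that this is not automatic, in contrast with the comparison to least squares.

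All the results assume Gaussian data. Proposition 1 allows general views, while the comparisons use exchangeability. Proposition 4 needs highly correlated signal features, and its late fusion baseline is the average at $\rho=1$, without a second regression on the separate fits. We have not determined the best weight $\rho$ in general.

## Appendix

### A.1 Proof of Proposition 1

We begin with an adaptive form of the Bartlett decomposition. Put $d=p+1$.

**Lemma 1.** *Let $N<\min(n,d)$, and let $H=[h_1,\dots,h_N]\in\mathbb R^{d\times N}$ have independent $\mathcal N(0,1/n)$ entries. Let $U=[u_1,\dots,u_N]$ have orthonormal columns, with $u_i$ a measurable function of $h_1,\dots,h_{i-1}$. Let $\chi_i\ge0$ be independent of each other and of $H$, with $n\chi_i^2$ chi-squared on $n-i+1$ degrees of freedom. Let $Y$ have columns*
$$Y_i=\chi_iu_i-\Big(I-\sum_{j\le i}u_ju_j^\top\Big)h_i .$$
*On an extended probability space there is $W$ such that $nW$ is standard Wishart with $n$ degrees of freedom and $WU=YY^\top U$.*

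*Proof.* Let $Z$ have $n'$ independent standard Gaussian rows in a subspace $E$, and let $u\in E$ be a unit vector. Rotating $\mathbb R^{n'}$ so that $Zu$ lies along the first axis gives
$$Z^\top Z=vv^\top+Z'^\top Z',\qquad v=\|Zu\|u+z .$$
Here $z$ and the $n'-1$ rows of $Z'$ are standard Gaussian in $E\cap u^\perp$, independent of each other and of $\|Zu\|$.

Put $W=YY^\top+W'$, where $nW'$ is conditionally Wishart on $\operatorname{span}(U)^\perp$ with $n-N$ degrees of freedom. Apply the identity above in a backward induction on $i$. Given $(h_j,\chi_j)_{j<i}$, the matrix $n(\sum_{j\ge i}Y_jY_j^\top+W')$ is then Wishart on $\{u_1,\dots,u_{i-1}\}^\perp$ with $n-i+1$ degrees of freedom. Take $i=1$. ∎

**Preliminaries.** Let $\mathcal A\theta=\Theta(\theta)-\Theta(0)$, with adjoint $\mathcal A^*$. For $a\in\mathbb R^M$ define the $d\times p$ matrix $\mathcal A_a$ by $\mathcal A_a\theta=(\mathcal A\theta)a$. Since the vectors $\delta_{[m]}$ have disjoint supports, for every $B\succeq0$,
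$$\|\mathcal A\delta\|_B^2\ge C_0^{-1}\sum_m(\nu_m^\top B\nu_m)\|\delta_m\|^2 .\tag{7}$$
Put $t_m=\nu_m^\top T\nu_m$ and $\omega_m=\nu_m^\top TQT\nu_m$. Define the symmetric matrix $\mathcal H$ by $\delta^\top\mathcal H\delta=\|\mathcal A\delta\|_T^2$.

The map $\eta$ is a proximal map for $\langle\cdot,\cdot\rangle_T$, so
$$\|\eta(\Xi)-\eta(\Xi')\|_T^2\le\langle\eta(\Xi)-\eta(\Xi'),\Xi-\Xi'\rangle_T,\qquad\|\eta(0)\|_T\le\|\Theta(0)\|\le C.\tag{8}$$

The minimizer $\bar\theta$ depends on $\Xi$ only through $w=\mathcal A^*(\Xi T)$, and $\operatorname{Var}(w^\top\delta)=\|\mathcal A\delta\|^2_{TQT}/n$. As a function of $w$, it is the gradient of the conjugate of a strongly convex function. It is therefore Lipschitz, with a symmetric Jacobian $D\succeq0$ almost everywhere. For the lasso, the optimality conditions give $D=(\mathcal H_{SS})^{-1}$, padded with zeros, where $S$ is the support of $\bar\theta$. We write $S_m$ for the part of $S$ in view $m$.

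Suppose $w$ is nondegenerate. Since $\operatorname{Cov}(w,\Xi a)=\mathcal A_{TQa}^\top/n$, Stein's lemma gives
$$\mathrm E[\Xi^\top\eta]=QTK,\qquad\text{where}\quad a^\top Ka'=\frac1n\operatorname{tr}(\mathcal A_a\bar D\mathcal A_{a'}^\top),\quad\bar D=\mathrm ED .\tag{9}$$
The matrix $K$ is symmetric, and $0\preceq K\preceq Cn^{-1}(\operatorname{tr}\bar D)I$.

**Step 1: existence.** Fix $\upsilon\in(0,1]$ and add $\upsilon\|\theta\|^2/2$ to $P$. Then $D\preceq I/\upsilon$, so $(I+K)^{-1}\succeq c_\upsilon I$. For $B>0$, the map
$$(T,Q)\mapsto\Big((I+K)^{-1},\ \upsilon I+\min\{1,B/\mathrm E\|\eta\|^2\}\,\mathrm E[\eta^\top\eta]\Big)$$
preserves the compact convex set $\{c_\upsilon I\preceq T\preceq I,\ Q\succeq\upsilon I,\ \operatorname{tr}Q\le M\upsilon+B\}$. It is continuous by (9), so it has a fixed point.

If $T\succeq c'I$ at the fixed point, then (8) and (9) give
$$\mathrm E\|\eta-\eta(0)\|_T^2\le\operatorname{tr}(Q(I-T)T)\le(1-c')\operatorname{tr}(QT).$$
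Hence
$$\sqrt{\operatorname{tr}(QT)}-\sqrt M\le(\mathrm E\|\eta\|_T^2)^{1/2}\le C+\sqrt{(1-c')\operatorname{tr}(QT)} .$$
This bounds $\operatorname{tr}Q$ and $\mathrm E\|\eta\|^2$ in terms of $c'$, independently of $B$. For large $B$ we therefore have
$$T=(I+K)^{-1},\qquad Q=\upsilon I+\mathrm E[\eta^\top\eta].$$
It now suffices to show $K\preceq CI$ uniformly in $\upsilon$. A limit point as $\upsilon\to0$ then solves (3), because $\eta$ is continuous in $(T,\upsilon,\Xi)$ and has uniformly linear growth. In case 1 the bound follows from $D\preceq C_0I$.

In case 2 the optimality condition is
$$\mathcal A^*((\Xi-\eta)T)=\lambda g/\sqrt n+\upsilon\bar\theta,\qquad g\in\partial\|\bar\theta\|_1 .\tag{10}$$
Let $z^2=\operatorname{tr}(TQT)$. Taking the expected inner product of (10) with $\bar\theta$ gives
$$\lambda\,\mathrm E\|\bar\theta\|_1/\sqrt n\le-z^2+M+Cz .$$
Thus $z\le C$ and $\mathrm E\|\bar\theta\|_1\le C\sqrt n$.

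Next put $h^2=\operatorname{tr}Q$ and $v=\mathcal A^*\Xi$. Each $v_j$ is centered Gaussian with variance at most $Ch^2/n$, and $\mathrm E\|\bar\theta\|^2\le C(1+h^2)$. For any $B'>0$ we have $|v_j|\le B'h/\sqrt n+\sqrt n\,v_j^2/(B'h)$. By Cauchy–Schwarz,
$$h^2=\operatorname{tr}(QT)+\mathrm E[v^\top\bar\theta]\le zh+CB'h+Ch(1+h)/B'.$$
A large constant $B'$ yields $h\le C$.

The two terms on the right of (10) never have opposite signs, so block $m$ of (10) gives
$$\mathrm E|S_m|\le\mathrm E\|g_m\|^2\le Cn\,\mathrm E\|(\Xi-\eta)T\nu_m\|^2\le Cn\omega_m\le Cnt_m .\tag{11}$$
Here $D=(\mathcal H_{SS}+\upsilon I)^{-1}$, so (7) gives $\operatorname{tr}\bar D\le C_0\sum_m\mathrm E|S_m|/t_m\le Cn$. Hence $K\preceq CI$.

**Step 2: uniform concentration.** Fix a solution of (3) with the stated bounds. We may assume that $n$ is large. Put
$$\epsilon=n^{-1/5},\qquad \ell_0=\lceil C_2\log n\rceil,\qquad N=(\ell_0+1)M,$$
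with $C_2$ a large constant. Let $H$ be as in Lemma 1, and let $\mathcal F=\{F\in\mathbb R^{N\times M}:F^\top F=Q\}$.

For $F\in\mathcal F$, the matrix $HF$ has the law of $\Xi$, and $\mathrm E[H\mid HF]=HFQ^+F^\top$. So (3) implies $\mathrm E[H^\top\eta(HF)]=F(I-T)$. We claim that with probability at least $1-Ce^{-cn^{1/10}}$ we have $\|H\|_{\rm op}\le C$ and
$$\|\eta(HF)^\top\eta(HF)-Q\|+\|H^\top\eta(HF)-F(I-T)\|\le\epsilon^2\quad\text{for all }F\in\mathcal F.\tag{12}$$

Each entry of the two random matrices is an inner product of $C$-Lipschitz functions $f_1,f_2$ of $H$ with $\mathrm E\|f_i\|^2\le C$. By Gaussian concentration, the norms $\|f_1\pm f_2\|$ are within $n^{-0.45}$ of their root mean squares, except with probability $Ce^{-cn^{1/10}}$. Polarization then controls the entry. Take a union bound over the entries and over a $1/n$-net of $\mathcal F$, which has $\exp(O(\log^2n))$ points. The left side of (12) is $C$-Lipschitz in $F$ when $\|H\|_{\rm op}\le C$, and the claim follows.

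**Step 3: an almost stationary point.** Choose fixed orthonormal vectors $u_1,\dots,u_M$, and let $F_1$ be $Q^{1/2}$ followed by zero rows. For $\ell=1,\dots,\ell_0$, do the following, making all choices measurably.

* Set $\Theta_\ell=\eta(HF_\ell)$.
* Add $M$ orthonormal vectors so that $u_1,\dots,u_{(\ell+1)M}$ span a space containing the columns of $\Theta_\ell$.
* Write the coordinates of $\Theta_\ell$ in this basis in polar form $O(\Theta_\ell^\top\Theta_\ell)^{1/2}$, with $O^\top O=I$. Let $F_{\ell+1}\in\mathcal F$ be $OQ^{1/2}$ followed by zero rows.

By induction, step $\ell$ uses only $h_1,\dots,h_{\ell M}$, so Lemma 1 applies.

For positive semidefinite matrices, $\|B^{1/2}-B'^{1/2}\|_{\rm op}\le\|B-B'\|_{\rm op}^{1/2}$. Hence (12) gives $\|\Theta_\ell-UF_{\ell+1}\|\le C\epsilon$. With $Z_\ell=F_{\ell+1}-F_\ell$, (8) and (12) give
$$\|\Theta_{\ell+1}-\Theta_\ell\|_T^2\le\langle H^\top(\Theta_{\ell+1}-\Theta_\ell),Z_\ell\rangle_T\le\langle Z_\ell(I-T),Z_\ell\rangle_T+C\epsilon^2 .$$
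Therefore $\|Z_{\ell+1}\|_T\le\sqrt{1-1/C_1}\,\|Z_\ell\|_T+C\epsilon$, and $\|Z_{\ell_0}\|\le C\epsilon$ when $C_2$ is large.

Put $F=F_{\ell_0}$, $\tilde\theta=\bar\theta(HF)$ and $\tilde\Theta=\Theta(\tilde\theta)$. Then $\tilde\Theta=UF+O(\epsilon)$, and the columns of $\tilde\Theta$ lie in $\operatorname{span}(U)$.

The $i$th column of $Y-(U-H)$ is $(\chi_i-1)u_i+\sum_{j\le i}(u_j^\top h_i)u_j$, and each $u_j^\top h_i$ with $j\le i$ is $\mathcal N(0,1/n)$. So $\|Y-(U-H)\|\le\epsilon$ with the required probability. By (12),
$$W\tilde\Theta=(U-H)(U^\top\tilde\Theta-H^\top\tilde\Theta)+O(\epsilon)=(U-H)FT+O(\epsilon)=(\tilde\Theta-HF)T+O(\epsilon).$$

The Gram matrix of $[X\Sigma^{-1/2},\boldsymbol\varepsilon^\star/\sigma]/\sqrt n$ has the law of $W$. Identifying the two, we have
$$J(\theta)=\tfrac12\operatorname{tr}\big(\Theta(\theta)^\top W\Theta(\theta)\big)+P(\theta).$$
Since $\mathcal A^*((HF-\tilde\Theta)T)\in\partial P(\tilde\theta)$, it follows that
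$$\partial J(\tilde\theta)\ \text{contains a vector of norm at most }C\epsilon.\tag{13}$$
By (12), $\operatorname{MSE}(\tilde\theta)=e^\top Qe+O(\epsilon^2)$. It remains to show that $\|\hat\theta-\tilde\theta\|\le C\epsilon$. In case 1 this follows from (13) and strong convexity.

**Step 4: the lasso.** Define $g(\Xi)$ by (10) with $\upsilon=0$. The bound (11) still holds. A view with $\omega_m=0$ has $g_m=0$ and $\bar\theta_m=0$ almost surely, and can be deleted from the problem defining $\bar\theta$. On the remaining views $w$ is nondegenerate by (7), so (9) applies.

*We first show that $\mathrm E|S_m|\le(1-c_1)n$, where $c_1=1/C_1$.* We may assume that $\bar\theta_m$ is not almost surely zero. If $Qa=0$, then $\eta a=0$ almost surely. The last row gives $e^\top a=0$, and the other rows then give $\nu_m^\top a=0$. So $\nu_m$ lies in the range of $Q$, and (3) and (9) give
$$\nu_m^\top TKT\nu_m=\nu_m^\top(I-T)T\nu_m\le(1-c_1)t_m .$$
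On the other hand, $D\succeq(\mathcal H_{S_mS_m})^{-1}=(t_m\Sigma_{S_mS_m})^{-1}$, padded with zeros. The columns of $\mathcal A_{T\nu_m}$ indexed by $S_m$ have Gram matrix $t_m^2\Sigma_{S_mS_m}$. So the left side above is at least $t_m\mathrm E|S_m|/n$, which proves the claim.

*Next we count the nearly active coordinates.* Let $j$ be in view $m$, with $\omega_m>0$. On $\{|g_j|<1\}$, the vector $\bar\theta$ is the minimizer under the constraint $\theta_j=0$. So on this event $\lambda g_j/\sqrt n$ equals $w_j$ minus a function of the other coordinates of $w$. By (7), the variance of $w_j$ given those coordinates is at least $\omega_m/(C_0n)$. Together with (11), for $\zeta\le1/4$ this gives
$$\mathrm E\,\#\{j\text{ in view }m:1-2\zeta\le|g_j|<1\}\le Cn\min(\zeta/\sqrt{\omega_m},\,\omega_m)\le Cn\zeta^{2/3}.$$
The same representation shows that $\{\bar\theta_j=0,\ |g_j|=1\}$ has probability zero.

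Fix $\zeta$ with $C\zeta^{2/3}\le c_1/4$. Let $\varphi$ equal $0$ below $1-2\zeta$, equal $1$ above $1-\zeta$, and be linear in between. The sum of $\varphi(|g_j|)/n$ over view $m$ is $C$-Lipschitz in $\Xi$ and has mean at most $1-3c_1/4$. By the argument of Step 2, it concentrates uniformly over $\mathcal F$. So with the required probability, the set
$$\mathcal I=\{j:|g_j(HF)|\ge1-\zeta\}$$
has at most $(1-c_1/2)n$ elements in each view.

*We also need a restricted eigenvalue bound.* With probability at least $1-Ce^{-cn}$ we have $\|X\|_{\rm op}\le C_3\sqrt n$ and
$$\|X_mv\|\ge c\sqrt n\|v\|\quad\text{whenever $v$ has at most $(1-c_1/4)n$ nonzero entries.}\tag{14}$$
Indeed, the unit vectors of this kind have a $\xi$-net of size at most $2^p(3/\xi)^{(1-c_1/4)n}$. Each net point satisfies $\|X_mv\|\le2C_3\xi\sqrt n$ with probability at most $(C\xi)^n$. A union bound with a small constant $\xi$ proves (14).

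Finally, let $\delta=\hat\theta-\tilde\theta$. The Gram matrix of the $\nu_m$ has eigenvalues $M$ and $M\rho$, and $\tilde\theta$ vanishes outside $\mathcal I$. Compare (13) with $0\in\partial J(\hat\theta)$ and take the inner product with $\delta$. This gives
$$\frac cn\sum_m\|X_m\delta_m\|^2+\frac{\lambda\zeta}{\sqrt n}\|\delta_{\mathcal I^c}\|_1\le C\epsilon\|\delta\| .$$
Enlarge $\mathcal I$ by the $\lfloor c_1n/4\rfloor$ remaining entries of $\delta$ that are largest in absolute value, or by all of them if there are fewer. Outside the enlarged set, $\delta$ has norm at most $C\|\delta_{\mathcal I^c}\|_1/\sqrt n\le C\epsilon\|\delta\|$. By (14), the first term on the left is then at least $c\|\delta\|^2$. Hence $\|\delta\|\le C\epsilon$. ∎

**The scalar equations (4).** In the exchangeable case take
$$T=t\Pi+s(I-\Pi),\qquad Q=R\Pi+\frac{\rho\Delta}{M-1}(I-\Pi).$$
Then $\bar\theta$ and $w$ are as displayed before (4), and $w$ is nondegenerate. By symmetry, $\mathrm E[\eta^\top\eta]$ and $K$ commute with all permutation matrices, so both are combinations of $\Pi$ and $I-\Pi$. Their traces against these two projections are as follows:

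* for $\mathrm E[\eta^\top\eta]$, they are $\mathrm E\operatorname{MSE}(\bar\theta)$ and $\rho\,\mathrm E\|\bar\theta\|_L^2$;
* for $K$, they are $\operatorname{tr}(\Sigma\bar D)/n$ and $\rho\operatorname{tr}(L\bar D)/n$.

By (9), a solution of (4) therefore solves (3). Conversely, for $\rho>0$, Step 1 can be run among matrices of this form. The resulting solution satisfies the equations for $R$ and $t$ in (4), since $R\ge\sigma^2>0$.

### A.2 Proof of Proposition 2

Put $\alpha=\rho s/t$, $\mu=\lambda/t$ and $V=(\Sigma+\alpha L+\mu I)^{-1}$. Then $\bar\theta=V(\Sigma\theta^\star+w/t)$. With $\Omega=R\Sigma+\alpha^2\Delta L/(M-1)$, the equations (4) read
$$\begin{aligned}t&=1-\tfrac1n\operatorname{tr}(\Sigma V),&R&=\sigma^2+\|V\Sigma\theta^\star-\theta^\star\|_\Sigma^2+\tfrac1n\operatorname{tr}(\Sigma V\Omega V),\\ s&=1-\tfrac{\alpha}{(M-1)n}\operatorname{tr}(LV),\qquad&\Delta&=\|V\Sigma\theta^\star\|_L^2+\tfrac1n\operatorname{tr}(LV\Omega V).\end{aligned}\tag{15}$$
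We may therefore choose $(\alpha,\mu)$ first and define $\rho=\alpha t/s$ and $\lambda=\mu t$, provided that $t,s>0$.

*Location of $\mu^\star$.* The set $\{\mu>0:d_1\le1\}$ is a half-line containing $\operatorname{tr}\Sigma/n$. On it $d_2<1$, and
$$(\log R_0)'=\frac{2\mu\,\theta^{\star\top}\Sigma^2V_\mu^3\theta^\star}{\sigma^2+\mu^2\|V_\mu\theta^\star\|_\Sigma^2}-\frac{2\operatorname{tr}(\Sigma^2V_\mu^3)}{n(1-d_2)} .$$
By (2), the first term lies between constant multiples of $\mu(1+\mu)^{-3}$. The second is at least $c(1+\mu)^{-3}$, and at most $C(1+\mu)^{-3}$ once $d_2\le1/2$. So $R_0$ decreases for $\mu\le c$ and increases for $\mu\ge C$. It follows that $\mu^\star\in[c,C]$ and
$$d_2(\mu^\star)\le d_1(\mu^\star)\,\frac{C_0}{C_0+\mu^\star}\le1-c .$$
Since $R_0'(\mu^\star)=2\operatorname{tr}G/(1-d_2)$, we also have
$$\operatorname{tr}G\ge0,\quad\text{with equality if }d_1(\mu^\star)<1.\tag{16}$$

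*The baseline.* For $\rho=0$, the map $\mu\mapsto\lambda=\mu(1-d_1(\mu))$ is a bijection from $\{d_1<1\}$ onto $(0,\infty)$, and (15) gives $R=R_0(\mu)$. Moreover $1-d_2\ge t\ge\lambda/(\lambda+C)$. Proposition 1 thus gives $\operatorname{MSE}(0,\lambda)=R_0(\mu)+o_p(1)$ along any sequence of $\lambda$ in a compact subset of $(0,\infty)$.

Because $|p/n-1|\ge1/C_0$, with probability tending to one the nonzero eigenvalues of $\hat\Sigma$ lie in $[c,C]$ and $\|X^\top\boldsymbol y/n\|\le C$. On this event the ridge path is bounded and $C$-Lipschitz in $1/(1+\lambda)$. Finite grids in this variable then give $\operatorname{MSE}_{\rm early}\ge R^\star-o_p(1)$. Taking $\mu=\mu^\star+\xi$, for arbitrarily small fixed $\xi>0$, gives the matching upper bound.

*The cooperative fit.* Choose $\mu=\mu^\star-\alpha\beta+C_4\alpha^2$, with $\alpha$ small enough that $C_4\alpha\le1$ and $\mu\ge\mu^\star/2$. Then
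$$V^{-1}=V_{\mu^\star}^{-1}+\alpha(L-\beta I)+C_4\alpha^2I .$$
By the definition of $\beta$, the term linear in $\alpha$ in $\operatorname{tr}(\Sigma V)$ vanishes. Hence
$$t=1-d_1(\mu^\star)+C_4\alpha^2\operatorname{tr}(\Sigma V_{\mu^\star}^2)/n+O(\alpha^2),$$
where the remainder constant does not depend on $C_4$. For large $C_4$ we get $t\ge\alpha^2$. Also $s=1-O(\alpha)$. Thus $\lambda$ and $\rho$ are bounded away from zero and infinity, and $\rho$ has the stated expansion.

The equations for $(R,\Delta)$ in (15) are linear. At $\alpha=0$ their matrix is triangular, with diagonal entries $1-d_2\ge c$ and $1$. For small $\alpha$ they therefore have a bounded nonnegative solution, and
$$R=\frac{\sigma^2+\|V\Sigma\theta^\star-\theta^\star\|_\Sigma^2}{1-\operatorname{tr}(\Sigma V\Sigma V)/n}+O(\alpha^2).$$
Insert $V=V_{\mu^\star}-\alpha V_{\mu^\star}(L-\beta I)V_{\mu^\star}+O(\alpha^2)$ and $V_{\mu^\star}\Sigma\theta^\star-\theta^\star=-\mu^\star V_{\mu^\star}\theta^\star$. This gives $R=R^\star+\mathcal D\alpha+O(\alpha^2)$, and Proposition 1 completes the proof. ∎

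### A.3 Proof of Proposition 3 and Remark B

In both models $\Sigma\theta^\star=\mathbf 1\otimes A\gamma$, and
$$\Sigma=I\otimes\Psi+\mathbf 1\mathbf 1^\top\otimes AA^\top,\qquad L=(M-1)I\otimes\Psi+(MI-\mathbf 1\mathbf 1^\top)\otimes AA^\top .$$

**Part (a).** It suffices to show that $\mathcal D\le-c\kappa+O(1/n)$. We can then apply Proposition 2 with $\alpha$ a small constant multiple of $\kappa$. Write $\mu=\mu^\star$.

*Model I.* The matrix $\Gamma=L-(M-1)I$ is positive semidefinite, so $\beta\ge M-1$. It satisfies
$$\Gamma\Sigma=\Gamma,\qquad\Gamma\Sigma\theta^\star=0,\qquad\operatorname{tr}\Gamma=M(M-1)n\kappa .$$
By (16),
$$\operatorname{tr}[(L-\beta I)G]\le\operatorname{tr}(\Gamma G)=-\frac{R^\star M(M-1)\kappa}{(1+\mu)^3},$$
with equality if $d_1<1$. This is (5).

*Model II.* The terms containing $aa^\top$ have bounded rank and norm, so they change normalized traces by $O(1/n)$. Let $\pi$ be the probability weights $\pi_j\propto\psi_j/(\psi_j+\mu)^2$, and put $\beta_0=\sum_j\pi_j\psi_j$. Then $\beta=(M-1)\beta_0+O(1/n)$.

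We treat the two terms of $G$ separately. For the second,
$$\frac1n\operatorname{tr}[(L-\beta I)\Sigma^2V_\mu^3]\ge c\operatorname{Cov}_\pi\Big(\psi,\frac{\psi}{\psi+\mu}\Big)-O(1/n)\ge c\kappa-O(1/n).$$
The last step holds because $\pi_j\ge c/q$ and $\psi/(\psi+\mu)$ has slope at least $c$ on $[1/C_0,C_0]$.

For the first term, note that on vectors $\mathbf 1\otimes v$ the matrix $\Sigma$ acts as $\Psi+Maa^\top$, and $L$ acts as $(M-1)\Psi$. Put
$$Z=\Psi+\mu I,\qquad z_i=Ma^\top Z^{-i}a,\qquad h=\frac{z_2}{1+z_1},\qquad\beta_1=\beta_0+\mu .$$
By the Sherman–Morrison formula,
$$(Z+Maa^\top)^{-1}a=\frac{Z^{-1}a}{1+z_1},\qquad(Z+Maa^\top)^{-2}a=\frac{Z^{-2}a-hZ^{-1}a}{1+z_1}.$$
Up to $O(1/n)$, the first term of $G$ therefore contributes a positive multiple of
$$z_2-\beta_1z_3+h(\beta_1z_2-z_1).\tag{17}$$
By the assumption on $a$, the ratio $z_1/z_2$ is the mean of $\psi_j+\mu$ under weights proportional to $(\psi_j+\mu)^{-2}$. The weights $\pi$ multiply these by the increasing factor $\psi_j$, so $\beta_1\ge z_1/z_2$. Since $h\le z_2/z_1$, expression (17) is at most $\beta_1(z_2^2/z_1-z_3)$, which is nonpositive by Cauchy–Schwarz. Hence $\mathcal D\le-c\kappa+O(1/n)$.

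**Part (b).** Let $\Gamma=L-(M-1)\bar\psi I$, with $\bar\psi=1$ in Model I. The formulas above show, in both models, that
$$\tfrac1n\operatorname{tr}\Gamma^2\le C(\kappa+1/n),\qquad\|\Gamma V_{\mu'}\Sigma\theta^\star\|^2\le C\kappa\quad\text{for all }\mu'>0 .$$
Fix $\rho,\lambda>0$, and take the permutation-invariant solution from the end of Section A.1. Then $t$ is bounded away from zero, and $R$, $\alpha=\rho s/t$ and $\mu=\lambda/t$ are bounded.

With $\mu'=\mu+\alpha(M-1)\bar\psi$ we have $V-V_{\mu'}=-\alpha V\Gamma V_{\mu'}$. The equations for $t$ and $R$ in (15) then give $d_1(\mu')=1-t+o(1)$ and
$$R\ge\sigma^2+\mu'^2\|V_{\mu'}\theta^\star\|_\Sigma^2+R\,d_2(\mu')-o(1).$$
Since $d_2(\mu')\le d_1(\mu')$ is bounded away from one, $R\ge R_0(\mu')-o(1)\ge R^\star-o(1)$. Propositions 1 and 2 finish the proof. ∎

**Remark B.** The views are exchangeable once the features in each are ordered by their loadings. Let $v_j\in\mathbb R^p$ be the loading vector of factor $j$, and let $\tilde v_j$ be $v_j$ with its second view negated. Then $\Sigma=I+\sum_jv_jv_j^\top$ and $L=I+\Gamma$, where $\Gamma=\sum_j\tilde v_j\tilde v_j^\top$.

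The span $E$ of the $v_j$ is an eigenspace of $\Sigma$ that contains $\theta^\star$. So $G$ preserves $E$, and on $E^\perp$ it equals $-g_0I$, with $g_0=R^\star/(n(1+\mu^\star)^3)$. By (16), its trace on $E$ is $(p-k)g_0$.

Put $\chi=(a_1^2-a_2^2)/(a_1^2+a_2^2)$. The compression of $\Gamma/(a_1^2+a_2^2)$ to $E$ is $\chi^2I$, and its compression to $E^\perp$ has trace $k(1-\chi^2)$. Thus
$$\operatorname{tr}[(L-\beta I)G]=\operatorname{tr}(\Gamma G)=g_0(a_1^2+a_2^2)(p\chi^2-k),$$
which is negative exactly when $\chi^2<k/p$. ∎

### A.4 Proof of Proposition 4

In this section constants depend only on $\phi$. Let $\mathcal S$ be the set of $2k$ signal coordinates, and $\mathcal Z$ the set of remaining coordinates. On $\mathcal Z$, both $\Sigma$ and $L$ are the identity.

**Part (a).** Regard the right sides of (4) as a map of $(R,\Delta,t,s)$ on the box
$$1\le R\le2,\qquad0\le\rho^2\Delta\le6,\qquad\tfrac12\le t,s\le1 .$$
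The map is continuous, since $\bar D=\mathrm E[\bar\theta w^\top]\operatorname{Cov}(w)^{-1}$. We show that it preserves the box. Throughout the box, $\operatorname{Var}(w_j)\le8/n$.

For $j\in\mathcal Z$ we have
$$|\bar\theta_j|=\frac{(|w_j|-\lambda/\sqrt n)_+}{t+\rho s}.$$
Choose $\lambda=\lambda(\phi)$ so large that the expected number of nonzero numerators is at most $n/4$, and their expected sum of squares is at most $1/4$. Then $\mathrm E\|\bar\theta_{\mathcal Z}\|^2\le\rho^{-2}=\kappa$.

On $\mathcal S$, use subscripts $\pm$ for the projection of each pair on $(1,\pm1)$. On these two parts $\Sigma$ equals $1\pm r$ and $L$ equals $1\mp r$. Let $\tilde w=w-\lambda g/\sqrt n$, where $g$ is the subgradient at $\bar\theta$. Then $\mathrm E\|\tilde w_{\mathcal S}\|^2\le C\kappa$, and the optimality conditions give
$$\bar\theta_+-\theta^\star=\frac{\tilde w_+-\rho s(1-r)\theta^\star}{t(1+r)+\rho s(1-r)},\qquad\bar\theta_-=\frac{\tilde w_-}{t(1-r)+\rho s(1+r)} .$$
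By (6), $\rho(1-r)\le1/b$. Also $\|\theta^\star\|^2\le2b^2\kappa$. Hence
$$\mathrm E\|\bar\theta_+-\theta^\star\|^2\le C\kappa,\qquad\mathrm E\|\bar\theta_-\|^2\le C\kappa^2 .$$

For small $\kappa$, the image of the box satisfies the following.

* The new $R$ lies in $[1,1+C\kappa]\subset[1,2]$.
* The new $\rho^2\Delta$ is at most $1+(1-r)(4b^2+C)+C\kappa\le6$, because $(1-r)b^2\le b\sqrt\kappa\le1$.
* The new $1-t$ and $1-s$ are nonnegative. Their sum is $\operatorname{tr}(\mathcal H\bar D)/n=\mathrm E|S|/n\le1/4+2\kappa\le1/2$.

Brouwer's theorem gives a solution of (4) with $R\le1+C\kappa$. Now apply Proposition 1, with $C_0$ depending on the fixed parameters, and let $n\to\infty$.

**Part (b).** Write $\|v\|_n=\|v\|/\sqrt n$, with inner product $\langle\cdot,\cdot\rangle_n$. Let $\lambda_0^2=\frac18\log(1/\kappa)$, and let $\mathcal Z_m$ be the part of $\mathcal Z$ in view $m$. The following three statements hold with probability tending to one.

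1. $\|X\theta\|_n\le C\|\theta\|_\Sigma$ for all $\theta$.
2. The projection of $\boldsymbol\varepsilon^\star$ on the columns of $X_{\mathcal S}$ has $\|\cdot\|_n$-norm at most $2\sqrt\kappa$.
3. For $m=1,2$, the vector $X_{\mathcal Z_m}^\top\boldsymbol\varepsilon^\star/n$ is at distance at least $c\kappa^{1/16}$ from the cube $\{v:\|v\|_\infty\le\lambda_0/\sqrt n\}$.

The first is the usual bound on the norm of a Gaussian matrix, and the second is the law of large numbers for a chi-squared variable. For the third, condition on $\boldsymbol\varepsilon^\star$. The squared distance converges to $(\phi-\kappa)\mathrm E(|\xi|-\lambda_0)_+^2\ge ce^{-\lambda_0^2}$, where $\xi$ is standard normal.

These events do not involve the tuning parameters, and the rest of the argument is deterministic. Put
$$B=b\sqrt\kappa\le1,\qquad\omega^2=c_0\tau^2\kappa\log(1/\kappa),$$
with a small constant $c_0$ chosen below. For small $\kappa$ we have $\sqrt\kappa\le\omega\le1$.

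Suppose that some minimizer has $\mathcal E=\mathcal E(\hat\theta)<\min\{(1-\tau)\mathcal E(0),\omega^2\}$. Since $\mathcal E(0)\le4B^2$,
$$\|\hat\theta_{\mathcal Z}\|\le\sqrt{\mathcal E}\le\min(\omega,2B),\qquad\|\hat\theta_{\mathcal S}\|_\Sigma\le4B .$$
Expanding $\mathcal E$ and using $\Sigma\theta^\star=(1+r)\theta^\star$ gives $\hat\theta^\top\theta^\star\ge\tau\|\theta^\star\|^2/2$. One view, say $m$, contributes at least half of this inner product. Its signal coordinates therefore satisfy
$$\|\hat\theta_{\mathcal S,m}\|_1/\sqrt n\ge c\tau B\sqrt\kappa,\qquad\|\hat\theta_{\mathcal S,m}\|\ge c\tau B.\tag{18}$$

Let $\delta=\hat\theta-\theta^\star$ and $f=X_1\hat\theta_1-X_2\hat\theta_2$, and let $f_{\mathcal Z}$ be the contribution of $\hat\theta_{\mathcal Z}$ to $f$. Take the inner product of the optimality conditions with $\hat\theta_{\mathcal S}$, and drop the nonnegative penalty terms of the other view. By statements 1 and 2,
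$$\rho\langle f-f_{\mathcal Z},f\rangle_n+\frac{\lambda_{1m}}{\sqrt n}\|\hat\theta_{\mathcal S,m}\|_1+\lambda_{2m}\|\hat\theta_{\mathcal S,m}\|^2\le\langle X\hat\theta_{\mathcal S},\boldsymbol\varepsilon^\star-X\delta\rangle_n\le CB\omega .$$
Now $2\langle f-f_{\mathcal Z},f\rangle_n\ge\|f\|_n^2-\|f_{\mathcal Z}\|_n^2$, and $\|f_{\mathcal Z}\|_n^2\le C\mathcal E\le CB\omega$. With $\rho\le1$ and (18), we obtain
$$\rho\|f\|_n\le C\sqrt\omega,\qquad\lambda_{1m}\le\frac{C\omega}{\tau\sqrt\kappa}=C\sqrt{c_0\log(1/\kappa)},\qquad\lambda_{2m}\|\hat\theta_{\mathcal Z}\|\le\frac{C\omega}{\tau^2}.$$
Choose $c_0$ so that the middle bound is at most $\lambda_0$.

The optimality conditions on $\mathcal Z_m$ read
$$\frac1nX_{\mathcal Z_m}^\top\boldsymbol\varepsilon^\star-\frac{\lambda_{1m}}{\sqrt n}g=\frac1nX_{\mathcal Z_m}^\top(X\delta\pm\rho f)+\lambda_{2m}\hat\theta_{\mathcal Z_m},\qquad\|g\|_\infty\le1 .$$
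By statement 3, the left side has norm at least $c\kappa^{1/16}$. The right side has norm at most
$$C\tau^{-2}\sqrt\omega\le C\tau^{-2}\big(\kappa\log(1/\kappa)\big)^{1/4}.$$
These bounds contradict each other when $\kappa\le\kappa_0(\phi,\tau)$. ∎
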